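# A Sharp Threshold for Pattern Inference in Free Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a free monoid, the terminal-free E-pattern languages are inferrable from positive data unless the alphabet has exactly two letters. We solve the corresponding problem for free groups, where these languages are the images of word maps. Over the free group of finite rank $r\ge2$, the languages of terminal-free patterns with at most $m$ variables are inferrable if and only if $m\le 2r$. More generally, they can be divided into $\ell$ inferrable classes if and only if $m\le(\ell+1)r$. We also determine, for every finitely generated acylindrically hyperbolic group, which terminal-free pattern languages have a telltale. The full class is inferrable over none of these groups.

## 1 Introduction

A pattern, as defined by Angluin [Ang80a], is a string of variables and terminal symbols, and its language is obtained by substituting words for the variables. If the empty word may be substituted, one speaks of an *E-pattern language* (cf. [Shi82]). The definition carries over to any group, where variables may also be inverted. Over the free group on $\mathtt a,\mathtt b$, for example, the language of $x_1x_2x_1^{-1}x_2^{-1}$ contains the empty word and $\mathtt a^2\mathtt b\mathtt a^{-2}\mathtt b^{-1}$, but neither $\mathtt{ab}$ nor $(\mathtt{ab}\mathtt a^{-1}\mathtt b^{-1})^2$. The languages of such *terminal-free* patterns are known in algebra as verbal sets, or images of word maps.

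The basic inference problem is to recover a pattern from the words it generates. In Gold's model [Gol67], a learner reads an enumeration of the language and must eventually settle on a correct description. Angluin [Ang80b] showed that this requires every language to have a *telltale*: a finite subset that lies in no proper sublanguage from the class.

For terminal-free patterns over free monoids, Reidenbach discovered a discontinuity. Telltales can fail to exist over two letters [Rei02], but they always exist over three [Rei04]. His construction uses two letters to restrict the ways in which an example can be parsed, and the third to mark a variable. The same jump from two to three letters has recently been found for equal-length relational patterns [MZ26].

Less is known once letters can cancel. Jain, Miasnikov and Stephan [JMS12] study the complexity of verbal languages, and Day and Reidenbach [DR22] extend the theory of unambiguous morphisms to free groups. The work closest to ours is by Hölzl, Jain and Stephan [HJS18]. They prove learnability over finitely generated abelian groups and for patterns with boundedly many variable occurrences, and they give negative results for some automatic groups. We know of no earlier characterisation of telltales over free groups, or of a threshold in the number of distinct variables.

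In this paper we give both. Suppose that a terminal-free language over the free group of finite rank $r\ge2$ needs exactly $n$ variables. If $n\le r$, a single example is a telltale. If $n>r$, then finitely many examples exclude all proper sublanguages with fewer than $n+r$ variables, but no finite sample excludes all those with $n+r$ variables. Consequently, inference is possible with up to $2r$ variables and impossible with $2r+1$. No finite supply of further letters makes the full class learnable, and each additional letter raises the threshold by exactly two.

The obstruction is not confined to free groups. Over any finitely generated acylindrically hyperbolic group, we show that a language needing $n$ variables has a telltale in the full class precisely when the group maps onto a free group of rank $n$. This covers all non-elementary hyperbolic groups.

## 2 Definitions and Preliminary Results

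For standard facts on free groups we refer to [LS77], and for their lower central series and free Lie algebras to [MKS66].

We write $F(A)$ for the free group on a set $A$ and identify its elements with reduced words. The length of $g$ is $|g|$, and the length of its cyclic reduction is $\|g\|$. We put $[g,h]=ghg^{-1}h^{-1}$. Throughout, $\Sigma$ is a finite alphabet of size $r\ge2$, and $\mathtt a,\mathtt b$ are two of its letters. The set of variables is $X=\{x_1,x_2,\dots\}$, and $F_n=F(\{x_1,\dots,x_n\})$.

Except in Theorem 4, all patterns are terminal-free, so a *pattern* is an element $\alpha$ of $F(X)$. Its language over a group $G$ is
$$L_G(\alpha)=\{\sigma(\alpha)\mid \sigma:F(X)\to G\text{ is a homomorphism}\}.$$
We call $\sigma$ a *substitution*, specify it only on the relevant variables, and omit $G$ when it is clear. The class of all these languages is $\mathcal V(G)$, and $\mathcal V_m(G)=\{L_G(\alpha)\mid\alpha\in F_m\}$.

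A pattern $\beta$ is an *instance* of $\alpha$ if $\beta=\phi(\alpha)$ for an endomorphism $\phi$ of $F(X)$. In that case $L_G(\beta)\subseteq L_G(\alpha)$. Two patterns are *equivalent* if each is an instance of the other. The *rank* of $\alpha$ is the least $n$ such that $\alpha$ is equivalent to a pattern in $F_n$. Adapting a term from the monoid setting, we call a pattern $\alpha\in F_n$ of rank $n$ *succinct*.

A proper retract of $F_n$ is free of smaller rank, so it contains no succinct pattern of $F_n$. Turner's retract theorem [Tur96] therefore gives the following.

**Fact 1.** *If $\alpha\in F_n$ is succinct, then every endomorphism of $F_n$ that fixes $\alpha$ is an automorphism.*

*Example 1.* The pattern $x_1^2\cdots x_n^2$ has rank $n$. To see this, send $x_i$ to $1+Z_i$ in the ring of noncommutative polynomials over $\mathbb Z/2$, truncated above degree two. A square $g^2$ is sent to $1+z^2$, where $z$ is the linear part of the image of $g$. Hence the abelianised matrix $A$ of an endomorphism fixing the pattern satisfies $A^{\mathsf T}A=I$ modulo $2$. Such an endomorphism cannot factor through $F_{n-1}$.

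We call $G$ a *Merzlyakov group* if $L_G(\beta)\subseteq L_G(\alpha)$ holds only when $\beta$ is an instance of $\alpha$. Over such a group, $L(\alpha)\in\mathcal V_m(G)$ iff $\alpha$ has rank at most $m$.

An inclusion of languages is expressed by the positive sentence $\forall\bar x\,\exists\bar y\ \beta(\bar x)=\alpha(\bar y)$. A positive sentence that holds in a non-abelian free group holds in all groups [Mer66], and André and Fruchter [AF22] proved the same for acylindrically hyperbolic groups. Inclusions also pass to quotients. Thus we have:

**Fact 2.** *Non-abelian free groups, acylindrically hyperbolic groups, and all groups that map onto one of these are Merzlyakov groups.*

The acylindrically hyperbolic groups include the non-elementary hyperbolic groups, the mapping class groups of closed orientable surfaces of positive genus, and $\mathrm{Out}(F_n)$ for $n\ge2$ (cf. [Osi16]). Fact 2 is all that we use about them.

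Makanin [Mak82] showed that solvability of equations in free groups is decidable. Together with Fact 2, this yields:

**Fact 3.** *Membership and inclusion are decidable for $\mathcal V(F(\Sigma))$.*

A *text* for a language $L$ is a sequence whose set of entries is $L$. A *strategy* is a computable map from finite sequences to patterns. It *identifies* $L$ if, on the initial segments of every text for $L$, its output converges to a pattern for $L$. We write $\mathcal C\in\text{LIM-TEXT}$, and call $\mathcal C$ *learnable*, if one strategy identifies all members of $\mathcal C$. A finite set $T\subseteq L$ is a *telltale for $L$ in $\mathcal C$* if no $L'\in\mathcal C$ satisfies $T\subseteq L'\subsetneq L$.

**Fact 4** (cf. [Ang80b]).

1. *If a class is identified by a strategy, even a non-computable one, then each of its languages has a telltale in that class.*
2. *For every $m$, a single strategy identifies all those languages of $\mathcal V_m(F(\Sigma))$ that have a telltale in $\mathcal V_m(F(\Sigma))$.*

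We recall the strategy for part 2. Enumerate $F_m$. After $s$ examples, consider those of the first $s$ patterns that generate all the examples, and output the first whose language is minimal among them, or any pattern if there is none. This is effective by Fact 3. Every pattern preceding the first correct one is eventually inconsistent or non-minimal. The first correct one stays minimal once its telltale has appeared.

All our negative results rest on part 1, so they also apply to non-computable strategies. For their proofs we need Guba's compactness theorem [Gub86] and some classical properties of free groups.

**Fact 5.** *Every subset $N$ of a finitely generated free group $E$ has a finite subset $R$ such that each homomorphism from $E$ to a free group that is trivial on $R$ is trivial on $N$.*

**Fact 6.** *Let $g,h$ be non-trivial elements of a free group.*

1. *The centraliser of $g$ is cyclic. If $g$ commutes with $hgh^{-1}$, then it commutes with $h$. Moreover, $g$ is not conjugate to $g^{-1}$.*
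2. *If $[g,h]\ne1$, then $[g,h]$ is not a proper power* [Sch59].
3. *In the Cayley tree, $g$ translates a line, its axis, by $\|g\|$. If the axes of $g$ and $h$ share exactly $\delta<\min(\|g\|,\|h\|)$ edges, then $\|gh\|\ge\|g\|+\|h\|-2\delta$* (cf. [Pau89]).

## 3 On the Learnability of $\mathcal V(G)$

Our main result locates the point at which inference over a free group breaks down. It also gives the number of learners needed beyond that point.

**Theorem 1.** *Let $\Sigma$ be a finite alphabet of size $r\ge2$. Then*
$$\mathcal V_m(F(\Sigma))\in\text{LIM-TEXT}\quad\text{iff}\quad m\le2r.$$
*More generally, for $\ell\ge1$, the class $\mathcal V_m(F(\Sigma))$ is a union of $\ell$ learnable classes iff $m\le(\ell+1)r$.*

By the stratification theorem of Charikar, Pabbaraju and Tewari [CPT25], the same bound governs learners that output lists of $\ell$ hypotheses. We derive Theorem 1 from a statement about individual languages.

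**Theorem 2.** *Let $\Sigma$ be a finite alphabet of size $r\ge2$, let $\alpha$ have rank $n$, and let $m\ge n$. Then $L(\alpha)$ has a telltale in $\mathcal V_m(F(\Sigma))$ iff $n\le r$ or $m<n+r$.*

When the number of variables is unrestricted, we can treat a much larger family of groups.

**Theorem 3.** *Let $G$ be a finitely generated Merzlyakov group, and let $\alpha$ have rank $n$.*

1. *$L_G(\alpha)$ has a telltale in $\mathcal V(G)$ iff $G$ maps onto $F_n$.*
2. *If $n\ge2$, then a finite set $T\subseteq L_G(\alpha)$ is such a telltale iff some homomorphism $G\to F(X)$ sends an element of $T$ to $\alpha$.*

Thus, for patterns of rank at least two, a sample is a telltale in the full class only if one of its elements already is. If $G$ has finite abelianisation, then no language other than $\{1\}$ has a telltale at all.

**Corollary 1.** *If a Merzlyakov group $G$ is generated by $d$ elements, then $\mathcal V_{2d+1}(G)\notin\text{LIM-TEXT}$. If $G$ is a torsion-free hyperbolic group or a finitely generated right-angled Artin group, then $\mathcal V(G)\in\text{LIM-TEXT}$ iff $G$ is abelian.*

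Finally, the positive part of Theorem 1 depends on the absence of terminals. A *one-variable pattern with terminals* is an element of $F(\Sigma\cup\{x_1\})$. Its language consists of its images under the homomorphisms to $F(\Sigma)$ that fix $\Sigma$.

**Theorem 4.** *Over a free group of finite rank $r\ge2$, the languages of one-variable patterns with terminals are not learnable.*

### 3.1 Constructing Telltales

In this section all languages are over $F:=F(\Sigma)$, and $\gamma_s$ is the $s$-th term of the lower central series of $F$. The *syllables* of an element are the factors of its normal form in $\langle\mathtt b\rangle*F(\Sigma\setminus\{\mathtt b\})$.

As in [Rei04], we use segments $\mathtt{ab}^k\mathtt a$ to restrict ambiguity. The marker letter of that paper is replaced by a choice of residue classes modulo a deep term of the lower central series.

**Definition 1.** A substitution $\sigma:F_n\to F$ is *$M$-segmented* if, for every $j\le n$ and every $c\in\Sigma$, the reduced word $\sigma(x_j)$ has a factor
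$$\mathtt{ab}^{k_1}\mathtt a\;c^N\;\mathtt{ab}^{k_2}\mathtt a\;c^N\cdots c^N\;\mathtt{ab}^{k_M}\mathtt a\tag{1}$$
such that, for each $i$,

- $k_i\ge1$ and $N>3(k_i+2)$, and
- the displayed $\mathtt b^{k_i}$ is the only syllable in $\sigma(x_1),\dots,\sigma(x_n)$ that equals $\mathtt b^{k_i}$ or $\mathtt b^{-k_i}$.

The factors $\mathtt{ab}^{k_i}\mathtt a$ are called *segments*.

**Lemma 1.** *For all $M,s\ge1$ and $g_1,\dots,g_n\in F$, there is an $M$-segmented $\sigma$ with $\sigma(x_j)\equiv g_j\pmod{\gamma_s}$ for all $j$.*

*Proof.* Choose $nrM$ distinct exponents $k\ge4$ and a sufficiently large $N$. Using each exponent once, form words $p_1,\dots,p_n$, each consisting of one block (1) for every $c\in\Sigma$, followed by $\mathtt b^2$.

Let $H$ be the subgroup generated by $\Sigma\setminus\{\mathtt b\}$ and $u=\mathtt{baba}\mathtt b^{-1}$. Since $u^i=\mathtt b(\mathtt{aba})^i\mathtt b^{-1}$, every $\mathtt b$-syllable of an element of $H$ is $\mathtt b^{\pm1}$. The group $H$ maps onto the abelianisation of $F$, and hence onto the nilpotent group $F/\gamma_s$.

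Choose $h_j\in H$ with $p_jh_j\equiv g_j\pmod{\gamma_s}$, and put $\sigma(x_j)=p_jh_j$. Reducing this product turns the last syllable of $p_j$ into $\mathtt b$, $\mathtt b^2$ or $\mathtt b^3$ and leaves the rest of $p_j$ intact. So $\sigma$ is $M$-segmented. $\square$

The next proof uses the argument of an uncut segment, which goes back to [Mer66] and, for monoids, to [JSSY95]. For related unambiguity results see [DR22]. We write $\hat\sigma:F_n*F\to F$ for the homomorphism that extends $\sigma$ and is the identity on $F$.

**Lemma 2.** *Let $\alpha\in F_n$ and $\beta\in F_m$. Let $\sigma:F_n\to F$ be $M$-segmented with $M>3(|\alpha|+|\beta|)$, and let $\tau:F_m\to F$ satisfy $\tau(\beta)=\sigma(\alpha)$.*

1. *There is a homomorphism $\psi:F_m\to F_n*F$ with $\psi(\beta)=\alpha$ and $\hat\sigma\psi=\tau$.*
2. *If $m=n$ and $\beta=\alpha$ is succinct, then $\tau=\sigma\psi$ for an automorphism $\psi$ of $F_n$.*

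*Proof.* When two normal forms are multiplied, some whole syllables cancel, and then at most one pair of syllables merges into a non-trivial syllable. If this pair is $\mathtt b^i,\mathtt b^{i'}$, we call the numbers $|i|$, $|i'|$ and $|i+i'|$ *critical*. Evaluating $\sigma(\alpha)$ and $\tau(\beta)$ from left to right produces at most $3(|\alpha|+|\beta|)$ critical numbers. Hence every $\sigma(x_j)$ has a segment whose exponent $k_j$ is not critical. Write $\sigma(x_j)=p_j\mathtt b^{k_j}q_j$ accordingly.

Define a map $\iota:F\to F_n*F$ by replacing every syllable $\mathtt b^{\pm k_j}$ with $(p_j^{-1}x_jq_j^{-1})^{\pm1}$ and keeping all other syllables. Then
$$\hat\sigma\iota(g)=g,\qquad \iota(g^{-1})=\iota(g)^{-1},\qquad \iota(\sigma(x_j))=x_j,$$
where the last equation uses the uniqueness condition of Definition 1. Since no $k_j$ is critical, $\iota$ respects every multiplication made in the two evaluations. The homomorphism given by $\psi(x_i)=\iota(\tau(x_i))$ therefore satisfies $\hat\sigma\psi=\tau$ and
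$$\psi(\beta)=\iota(\tau(\beta))=\iota(\sigma(\alpha))=\alpha.$$

For part 2, let $\kappa:F_n*F\to F_n$ erase $\Sigma$. By Fact 1, $\kappa\psi$ is an automorphism, so $\psi$ is injective. By the Kurosh subgroup theorem, $\psi(F_n)\cap F_n$ is a free factor of $\psi(F_n)$. Its preimage under $\psi$ is a free factor of $F_n$ containing $\alpha$. As $\alpha$ is succinct, this preimage is all of $F_n$. Thus $\psi=\kappa\psi$ is an automorphism of $F_n$, and $\tau=\sigma\psi$. $\square$

Erasing $\Sigma$ in part 1 also proves Fact 2 for $F$.

We call a substitution $\tau:F_m\to F$ *full* if its image in the abelianisation $\mathbb Z^r$ has rank $r$. The following lemma shows that a segmented substitution can be undone inside the image of any substitution that is not full. It uses Stallings graphs [Sta83], and the search for a long unbranched path is in the spirit of [AO96].

**Lemma 3.** *Let $\sigma:F_n\to F$ be $M$-segmented with $n\ge1$ and $M>2m$. Suppose that $\tau:F_m\to F$ is not full and that $K=\tau(F_m)$ contains $\sigma(F_n)$. Then there is a homomorphism $\pi:K\to F_n$ with $\pi\sigma=\mathrm{id}$.*

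*Proof.* Let $\Gamma$ be the Stallings graph of $K$. It is finite and connected, and all vertices other than the base point have degree at least two. Reading labels identifies its reduced closed paths at the base point with the elements of $K$.

Call a vertex *special* if it is the base point or has degree at least three. Since $K$ is non-trivial and has rank at most $m$, we have $\sum_v(\deg v-2)\le2m-2$, and the base point contributes at least $-1$. So there are at most $2m$ special vertices.

As $\tau$ is not full, some non-zero homomorphism $\chi:F\to\mathbb Z$ vanishes on $K$. Each vertex thus has a well-defined *height*, namely the value of $\chi$ on the label of any path to it from the base point. Choose $c\in\Sigma$ with $|\chi(c)|$ maximal. After changing the sign of $\chi$ if necessary, $D:=\chi(c)>0$.

Fix $j$, and follow the block (1) for $c$ along the closed path of $\sigma(x_j)$. Let $k$ be the largest length of its segments. Within a segment, the height stays within $kD$ of its initial value. From the start of one segment to the start of the next, it rises by at least $(N-k)D>2kD$. Hence the $M$ segments run through pairwise disjoint sets of vertices, and one of them avoids all special vertices. Let $e_j$ be the first edge of that segment.

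A reduced closed path at the base point that crosses $e_j$, in either direction, has to traverse the whole segment. By the uniqueness condition of Definition 1, the path of $\sigma(x_j)$ therefore crosses $e_j$ exactly once, and the paths of the other $\sigma(x_i)$ do not cross it. Relabel each $e_j$ by $x_j$ and all other edges by $1$. Reading the new labels defines $\pi$. $\square$

It remains to force a substitution that is not full. We do this by counting parameters. Modulo a term of the lower central series, a full substitution spends $r$ of its $m$ variables on a change of coordinates. Only $m-r$ variables remain to match $n$ prescribed values.

**Lemma 4.** *Let $n\ge1$ and $m=n+r-1$. There are a number $s$ and a finite set $\mathcal G\subseteq F^n$ with the following property. For every homomorphism $\phi:F_n\to F_m$ there is a tuple $(g_1,\dots,g_n)\in\mathcal G$ such that no full $\tau:F_m\to F$ and no automorphism $\theta$ of $F_n$ satisfy*
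$$\tau\phi\theta(x_j)\equiv g_j\pmod{\gamma_{2s}}\qquad(1\le j\le n).\tag{2}$$

*Proof.* Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_{2s-1}$ be the free nilpotent Lie algebra over $\mathbb Q$ of class $2s-1$ on generators $e_1,\dots,e_r$. The Baker–Campbell–Hausdorff formula makes $\mathfrak g$ a group. Sending the letters of $\Sigma$ to the $e_i$ gives a homomorphism $\lambda:F\to\mathfrak g$ that is trivial on $\gamma_{2s}$. Its $\mathfrak g_1$-component is the abelianisation map.

Put $W=\mathfrak g_s\oplus\dots\oplus\mathfrak g_{2s-1}$. Every Lie endomorphism maps $W$ into itself. Since $[W,W]=0$, the group law on $W$ is addition. Moreover, $\lambda(\gamma_s)$ is an additive subgroup of $W$ that spans $W$, because a group commutator is sent to the corresponding Lie bracket plus terms of higher degree.

Let $D=\dim\mathfrak g$ and $D_0=\dim(\mathfrak g_1\oplus\dots\oplus\mathfrak g_s)$. Witt's formula gives $\dim\mathfrak g_i\sim r^i/i$, so $D\to\infty$ and $D_0/D\to0$ as $s$ grows. Since $\dim W\ge D-D_0$, we can fix $s$ such that
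$$p:=n^2+rD_0+(n-1)D\;<\;n\dim W=:q.$$

*Choice of $\mathcal G$.* As $p<q$, there is a number $\Delta$ with $\binom{\Delta+q}{q}>\binom{4s\Delta+p}{p}$. Comparing the dimensions of the two spaces of polynomials shows the following. For every polynomial map $P:\mathbb Q^p\to\mathbb Q^q$ of degree at most $4s$, some non-zero polynomial of degree at most $\Delta$ vanishes on the image of $P$.

A non-zero polynomial of degree at most $2^m\Delta$ cannot vanish on all of the grid $\{0,\dots,2^m\Delta\}^q$. Hence the images of at most $2^m$ such maps never cover this grid. Identify $W^n$ with $\mathbb Q^q$ by means of a basis of $W$ taken from $\lambda(\gamma_s)$. Let $\mathcal G\subseteq\gamma_s^{\,n}$ contain one preimage of each grid point.

*Choice of the tuple.* Let $\phi$ be given. Evaluating the word $\phi(x_j)$ in the group $\mathfrak g$ defines a map $\Phi_j:\mathfrak g^m\to\mathfrak g$. It is a Lie polynomial of degree less than $2s$, so it commutes with Lie endomorphisms.

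For $u\in\mathfrak g^r$, let $\eta_u$ be the Lie endomorphism with $e_i\mapsto u_i$. Its matrix entries are polynomials in $u$ of degree less than $2s$. For an $r$-element set $I\subseteq\{1,\dots,m\}$ and $v\in\mathfrak g^{n-1}$, let $v^I\in\mathfrak g^m$ have $e_1,\dots,e_r$ in the positions of $I$ and the entries of $v$ elsewhere. With $\mathrm{pr}$ the projection onto $W$, define
$$P_I(A,u,v)=A\cdot\bigl(\eta_u(\mathrm{pr}\,\Phi_j(v^I))\bigr)_{1\le j\le n}\in W^n,$$
where $A\in\mathbb Q^{n\times n}$, $u\in(\mathfrak g_1\oplus\dots\oplus\mathfrak g_s)^r$ and $v\in\mathfrak g^{n-1}$. Each $P_I$ is a polynomial map in $p$ parameters of degree at most $4s$. So there is $(g_1,\dots,g_n)\in\mathcal G$ such that $(\lambda(g_j))_j$ lies in the image of no $P_I$.

*Verification.* Suppose that a full $\tau$ and an automorphism $\theta$ satisfy (2). Then $\lambda\tau\phi(F_n)=\lambda\tau\phi\theta(F_n)\subseteq W$. Since the group law on $W$ is addition,
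$$(\lambda(g_j))_j=A\cdot(\lambda\tau\phi(x_j))_j,$$
where $A$ is the matrix of exponent sums of $\theta$.

Put $y=(\lambda\tau(x_1),\dots,\lambda\tau(x_m))$. As $\tau$ is full, there is a set $I$ such that the entries of the subtuple $y_I$ project to a basis of $\mathfrak g_1$. Then $\eta:=\eta_{y_I}$ is an automorphism of $\mathfrak g$, and applying $\eta^{-1}$ to the entries of $y$ gives a tuple of the form $v^I$. Consequently
$$\lambda\tau\phi(x_j)=\Phi_j(y)=\eta(\Phi_j(v^I)),$$
and in particular $\Phi_j(v^I)\in W$.

Let $u$ result from $y_I$ by deleting all components of degree greater than $s$. A bracket with at least $s$ entries vanishes if one of them has degree greater than $s$. Hence $\eta$ and $\eta_u$ agree on $W$. We obtain $(\lambda(g_j))_j=P_I(A,u,v)$, a contradiction. $\square$

The four lemmata combine as follows.

**Lemma 5.** *If $\alpha$ has rank $n\ge1$, then $L(\alpha)$ has a telltale in $\mathcal V_{n+r-1}(F)$.*

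*Proof.* We may assume that $\alpha\in F_n$ is succinct. Put $m=n+r-1$, choose $M>\max(6|\alpha|,2m)$, and take $s$ and $\mathcal G$ from Lemma 4. For each $\bar g\in\mathcal G$, Lemma 1 provides an $M$-segmented $\sigma_{\bar g}$ with $\sigma_{\bar g}(x_j)\equiv g_j\pmod{\gamma_{2s}}$. Define
$$T_\alpha=\{\sigma_{\bar g}(\alpha)\mid\bar g\in\mathcal G\}.$$

Suppose that $\beta\in F_m$ and $T_\alpha\subseteq L(\beta)\subseteq L(\alpha)$. By Fact 2, $\beta=\phi(\alpha)$ for some $\phi:F_n\to F_m$. Let $\bar g$ be the tuple that Lemma 4 assigns to $\phi$, and put $\sigma=\sigma_{\bar g}$. There is a substitution $\tau$ with $\sigma(\alpha)=\tau(\beta)=\tau\phi(\alpha)$.

By Lemma 2(2), $\tau\phi\theta=\sigma$ for an automorphism $\theta$ of $F_n$. So (2) holds, and $\tau$ is not full. Furthermore $\sigma(F_n)\subseteq\tau(F_m)$. Lemma 3 now gives a homomorphism $\pi$ with $\pi\tau(\beta)=\pi\sigma(\alpha)=\alpha$. Hence $\alpha$ is an instance of $\beta$, and $L(\beta)=L(\alpha)$. $\square$

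### 3.2 Excluding Telltales

To defeat a sample, we insert into the pattern a word that cancels completely under the substitutions generating that sample. The word is designed to be long under every non-abelian substitution that does not factor through one of them.

Words with prescribed behaviour under all substitutions have been built by Ivanov [Iva98] for free groups and by Lubotzky [Lub14] for finite simple groups. Our construction uses the counting functions of Brooks [Bro81], in the non-overlapping form of Epstein and Fujiwara [EF97].

**Lemma 6.** *Let $E$ be a finitely generated free group, let $N_1,\dots,N_k$ be normal subgroups of $E$ with $k\ge1$, and let $u\in E$ and $B\in\mathbb N$. Then there is $J\in N_1\cap\dots\cap N_k$ with the following property. If $f$ is a homomorphism from $E$ to a free group, $f(E)$ is non-abelian and $|f(uJ)|\le B$, then $f$ is trivial on some $N_i$.*

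*Proof.* Put $N=N_1\cap\dots\cap N_k$, and choose $R\subseteq N$ by Fact 5. Let $Y$ consist of the elements of $R$ and their conjugates by the elements of a basis of $E$. Let $z_1,\dots,z_q$ list all commutators $[y,y']$ and $[u^2,y]$ with $y,y'\in Y$. They belong to $N$. Define
$$C=12q+B+1,\qquad J=z_1^{2C}z_2^{4C}\cdots z_q^{2^qC}.$$
Assume that $f(E)$ is non-abelian and that $f$ is trivial on no $N_i$. We show in four steps that $|f(uJ)|>B$.

*Step 1: $f(Y)$ contains two elements that do not commute.* By Fact 6(1), a non-trivial normal subgroup of $f(E)$ is non-abelian, and so it centralises no non-trivial element. Thus two non-trivial normal subgroups of $f(E)$ have a non-trivial commutator. Since
$$f(N_1\cap\dots\cap N_i)\supseteq[f(N_1\cap\dots\cap N_{i-1}),f(N_i)],$$
induction gives $f(N)\ne\{1\}$. Hence $f(y)\ne1$ for some $y\in R$. If all elements of $f(Y)$ commuted, then by Fact 6(1) the images of all basis elements would lie in the cyclic centraliser of $f(y)$. This is impossible.

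*Step 2: $\max_i\|f(z_i)\|\ge\max(1,\|f(u)\|)$.* Step 1 shows that some $f(z_i)$ is non-trivial. Suppose that $g=f(u)\ne1$. By Step 1, some $h\in f(Y)$ does not commute with $g$. Put $g'=hg^{-1}h^{-1}$.

If the axes of $g$ and $g'$ shared a path of length $\|g\|$, then $g$ would agree with $g'$ or $g'^{-1}$ at an end vertex of that path. As the action is free, this would give $g'=g^{\pm1}$, contrary to Fact 6(1). So Fact 6(3) yields
$$\|[g^2,h]\|=\|g^2g'^2\|\ge4\|g\|-2\|g\|\ge\|g\|.$$

*Step 3: a counting function.* Let $w$ be the cyclic reduction of an element $f(z_i)$ with $\|f(z_i)\|$ maximal. By Fact 6(2), $w$ is not a proper power. Let $\nu(g)$ be the largest number of disjoint occurrences of $w^2$ in the reduced word $g$, and put $\mu_0(g)=\nu(g)-\nu(g^{-1})$.

Cutting a reduced word in two lowers the total count $\nu$ by zero or one. Writing $g=g_1t$, $h=t^{-1}h_1$ and $gh=g_1h_1$ without cancellation, we get $|\mu_0(gh)-\mu_0(g)-\mu_0(h)|\le3$. It follows in the usual way that $\mu(g)=\lim_{j\to\infty}\mu_0(g^j)/j$ exists, differs from $\mu_0(g)$ by at most $3$, and is invariant under conjugation. Therefore
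$$\mu(g^j)=j\mu(g),\qquad|\mu(gh)-\mu(g)-\mu(h)|\le12,\qquad|\mu(g)|\le\frac{\|g\|}{2|w|}.\tag{3}$$

Let $v$ be cyclically reduced with $1\le|v|\le|w|$, and suppose that $w^2$ occurs in a positive power of $v$. Then $w^2$ has the periods $|v|$ and $|w|$. By the theorem of Fine and Wilf, it also has their greatest common divisor as a period. As $w$ is not a proper power, $|v|=|w|$, and $v$ is a cyclic shift of $w$.

Since $w$ is not conjugate to $w^{-1}$, we conclude that $\mu(w)=\frac12$. We also conclude that $\mu(f(z_i))=0$ unless $f(z_i)$ is conjugate to $w^{\pm1}$. Thus $\mu(f(z_i))=\varepsilon_i/2$, where the $\varepsilon_i\in\{-1,0,1\}$ are not all zero.

*Step 4: the estimate.* The integer $\sum_i\varepsilon_i2^{i-1}$ is non-zero. By Step 2 and (3), $|\mu(f(u))|\le\frac12$. Applying (3) to the $q+1$ factors of $uJ$ gives
$$|f(uJ)|\ \ge\ |\mu(f(uJ))|\ \ge\ C\Bigl|\sum_i\varepsilon_i2^{i-1}\Bigr|-\tfrac12-12q\ >\ B.\qquad\square$$

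We say that $t\in G$ *reveals* $\alpha$ if $\pi(t)=\alpha$ for some homomorphism $\pi:G\to F(X)$. This property is unchanged when $\alpha$ is replaced by an equivalent pattern.

**Lemma 7.** *Let $G$ be a group, and let $\alpha$ have rank $n$.*

1. *If $t$ reveals $\alpha$ and $t\in L_G(\beta)$, then $L_G(\alpha)\subseteq L_G(\beta)$.*
2. *Some element of $L_G(\alpha)$ reveals $\alpha$ iff $G$ maps onto $F_n$.*

*Proof.* If $t=\tau(\beta)$ and $\pi(t)=\alpha$, then $\alpha=\pi\tau(\beta)$ is an instance of $\beta$. This proves part 1.

For part 2, let $\alpha\in F_n$ be succinct. An epimorphism $\pi:G\to F_n$ has a right inverse $\sigma$, and then $\sigma(\alpha)$ reveals $\alpha$. Conversely, suppose that $\pi\sigma(\alpha)=\alpha$. After erasing all other variables, $\pi$ takes values in $F_n$. By Fact 1, $\pi\sigma$ is an automorphism of $F_n$, so $\pi$ is onto. $\square$

**Lemma 8.** *Let $G$ be a Merzlyakov group generated by $d$ elements, and let $\alpha$ have rank $n\ge2$. Let $T\subseteq L_G(\alpha)$ be finite, and suppose that no element of $T$ reveals $\alpha$. Then some $\beta\in F_{n+d}$ satisfies $T\subseteq L_G(\beta)\subsetneq L_G(\alpha)$.*

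*Proof.* We may assume that $\alpha\in F_n$ is succinct and, after adding $1$ if necessary, that $T=\{t_1,\dots,t_k\}$ is non-empty. Choose $\tau_i:F_{n+d}\to G$ with $\tau_i(\alpha)=t_i$, sending the last $d$ variables to generators of $G$. Each $\tau_i$ is then onto.

Apply Lemma 6 with $E=F_{n+d}$, $N_i=\ker\tau_i$, $u=x_1$ and $B=1$. Define $\phi:F_n\to F_{n+d}$ by $\phi(x_1)=x_1J$ and $\phi(x_j)=x_j$ for $j>1$, and put $\beta=\phi(\alpha)$. Since $\tau_i(J)=1$, we have $\tau_i(\beta)=t_i$. Hence $T\subseteq L(\beta)\subseteq L(\alpha)$.

Assume that $L(\beta)=L(\alpha)$. As $G$ is a Merzlyakov group, $f(\beta)=\alpha$ for some $f:F_{n+d}\to F_n$. By Fact 1, $f\phi$ is an automorphism, and it fixes $\alpha$. After composing $f$ with the inverse of this automorphism, we have $f\phi=\mathrm{id}$.

Now $f$ has the non-abelian image $F_n$, and $f(x_1J)=x_1$ has length one. By Lemma 6, $f$ is trivial on some $N_i$. Hence $f=\pi\tau_i$ for a homomorphism $\pi:G\to F_n$. But then $\pi(t_i)=f(\beta)=\alpha$, so $t_i$ reveals $\alpha$, a contradiction. $\square$

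### 3.3 Proof of the Main Results

*Proof of Theorem 2.* The group $F(\Sigma)$ maps onto $F_n$ iff $n\le r$. In that case Lemma 7 gives a one-element telltale. If $n>r$ and $m<n+r$, then Lemma 5 applies. If $n>r$ and $m\ge n+r$, then no element of $L(\alpha)$ reveals $\alpha$, and Lemma 8 with $d=r$ excludes every finite set. $\square$

*Proof of Theorem 1.* Write $\mathcal V_m$ for $\mathcal V_m(F(\Sigma))$. Put $\mathcal C_1=\mathcal V_{2r}$ and $\mathcal C_j=\mathcal V_{(j+1)r}\setminus\mathcal V_{jr}$ for $j\ge2$. By Theorem 2, every language in $\mathcal C_j$ has a telltale in $\mathcal V_{(j+1)r}$. So each $\mathcal C_j$ is learnable by Fact 4(2). For $m\le(\ell+1)r$, the classes $\mathcal C_j\cap\mathcal V_m$ with $j\le\ell$ cover $\mathcal V_m$.

Conversely, let $m>(\ell+1)r$, and suppose that $\mathcal V_m$ is the union of learnable classes $\mathcal D_1,\dots,\mathcal D_\ell$. We use nested telltales, as in [CPT25], to construct patterns $\alpha_j$ of rank $jr+1$ for $1\le j\le\ell+1$. Start with $\alpha_1=x_1^2\cdots x_{r+1}^2$ from Example 1, and put $T_0=\emptyset$.

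Let $j\le\ell$, and suppose that $T_{j-1}\subseteq L(\alpha_j)$. By Lemma 5 and Fact 4(1), there is a finite set $T_j\subseteq L(\alpha_j)$ that contains

- the set $T_{j-1}$,
- a telltale for $L(\alpha_j)$ in $\mathcal V_{(j+1)r}$, and
- a telltale for $L(\alpha_j)$ in each $\mathcal D_i$ to which this language belongs.

Lemmata 7 and 8 give $\alpha_{j+1}\in F_{(j+1)r+1}$ with $T_j\subseteq L(\alpha_{j+1})\subsetneq L(\alpha_j)$. By the second item, its rank is exactly $(j+1)r+1$.

All $\ell+1$ languages lie in $\mathcal V_m$. So two of them, say $L(\alpha_j)$ and $L(\alpha_{j'})$ with $j<j'$, lie in the same $\mathcal D_i$. But $T_j\subseteq L(\alpha_{j'})\subsetneq L(\alpha_j)$, which contradicts the third item. $\square$

*Proof of Theorem 3.* Part 2 follows from Lemma 7(1) and Lemma 8. Lemma 7 also gives the *if* direction of part 1, which settles the case $n=0$. For $n\ge2$, the *only if* direction follows from part 2 and Lemma 7(2).

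It remains to consider $n=1$ when $G$ does not map onto $\mathbb Z$. We may assume that $\alpha=x_1^k$ with $k\ge1$. The abelianisation of $G$ is finite, and we choose a prime $p$ that does not divide its order. Every element of $G$ is then a $p$-th power times a product of commutators. Hence every finite subset of $L(\alpha)$ is contained, for some $q$, in the language of
$$\beta=\bigl(x_1^p\,[x_2,x_3]\cdots[x_{2q},x_{2q+1}]\bigr)^k.$$
This pattern is an instance of $\alpha$. All exponent sums in an instance of $\beta$ are divisible by $pk$, so $\alpha$ is not an instance of $\beta$. Thus $L(\beta)\subsetneq L(\alpha)$, and there is no telltale. $\square$

*Proof of Corollary 1.* A group with $d$ generators does not map onto $F_{d+1}$. By Lemmata 7 and 8, the language of $x_1^2\cdots x_{d+1}^2$ has no telltale in $\mathcal V_{2d+1}(G)$, and Fact 4(1) gives the first claim.

A non-abelian torsion-free hyperbolic group is non-elementary, and a non-abelian right-angled Artin group maps onto $F_2$. Both are Merzlyakov groups by Fact 2. The abelian groups in either family have the form $\mathbb Z^d$. Their languages are the sets $k\mathbb Z^d$, which are identified by taking the greatest common divisor of all coordinates seen so far. $\square$

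*Proof of Theorem 4.* We show that $L(x_1)=F(\Sigma)$ has no telltale. Every finite subset of $F(\Sigma)$ lies in a ball $T=\{t\mid |t|<B\}$ with $B\ge1$. Put $E=F(\Sigma\cup\{x_1\})$. For $t\in T$, let $N_t$ be the kernel of the substitution that fixes $\Sigma$ and sends $x_1$ to $t$. Apply Lemma 6 to these kernels, $u=x_1$ and $B$, and put $\beta=x_1J$. Then $T\subseteq L(\beta)$.

Every substitution $f$ that fixes $\Sigma$ has a non-abelian image. If $|f(\beta)|\le B$, then $f$ is therefore trivial on some $N_t$. This subgroup contains $J$ and $x_1t^{-1}$, so $f(\beta)=t\in T$. Hence $L(\beta)$ contains no word of length $B$, and $T\subseteq L(\beta)\subsetneq L(x_1)$. $\square$

For Merzlyakov groups that are not free, Corollary 1 bounds the number of variables that can be learned, but we do not determine the exact threshold. Surface groups are a natural next case.
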